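# The Price of a Heuristic Filter in Learning-Augmented Caching

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned caches often show their predictor only a shortlist: a filter nominates $l$ of the $k$ cached items, and the predictor picks the victim. We determine what this restriction costs and how much the predictor is still worth.

When LRU supplies the shortlist, perfect predictions give a competitive ratio of exactly $\lceil k/l\rceil$, and no deterministic filter does better. With the same shortlist and *no predictions*, the optimal randomized ratio is exactly $k/l+H_l-1$, where $H_l$ is the $l$-th harmonic number. For the shortlist of four used in production, a perfect predictor thus improves the worst-case ratio by at most $13/12$. When the filter itself may be randomized, the optimal ratio under perfect predictions lies between $H_k/H_l$ and $H_k/H_l+4$. This improves the previous upper bound of $2\log_{l+1}k+6$ and determines the leading constant.

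## 1 Introduction

Scoring every cached item on every miss is too expensive for most learned caches. They therefore split an eviction in two: a cheap rule nominates a few items, and a model ranks them.

**Heuristic-filtered caches and their limitations.** HALP [2] and MAT [3] take their nominees from the tail of the LRU list, four at a time in the case of HALP. LRB [4] samples its nominees at random. Chen et al. [1] call the first design *heuristic-filtered* (HF) and find experimentally that it gains little from accurate predictions. Their algorithm LARU treats the shortlist size as a measure of confidence, starting each phase at $k$ and halving it after each detected error. Their consistency proof concerns size $k$ only, so it leaves open what a shortlist of size $l<k$ can achieve.

**Existing guarantees and the remaining gap.** Learning-augmented caching [5, 6] usually allows any item to be evicted and supplies a prediction for every item. In that setting, $1$-consistency is compatible with robustness $H_k+O(1)$ [7], and even $H_k$ [8]. These algorithms do not respect a shortlist. The closest result is by Im et al. [9], who sample $l$ unmarked items per miss and obtain the ratio $2\log_{l+1}k+6$ under perfect predictions. We know of no competitive analysis of the LRU shortlist for $1<l<k$.

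We ask: *what does a filter of size $l$ cost, and what is the predictor worth behind it?*

### 1.1 Our contributions

- **The cost of the LRU filter.** With perfect predictions, HF is exactly $\lceil k/l\rceil$-competitive, which is optimal among deterministic filters (Theorem 2). On every input, the LRU filter also prevents any predictor from reducing LRU's misses by more than a factor of $l$ (Theorem 1).
- **The value of the predictor.** We give TailPartition, which evicts from the same shortlist without predictions. Its ratio is $k/l+H_l-1$, which is optimal, and it adds $O(l)$ words to an LRU list (Theorem 3). For $l=2$ and odd $k$, it matches the ratio of a perfect predictor exactly.
- **Randomized filters.** We give PoolSample, a randomized filter with ratio at most $H_k/H_l+4$ under perfect predictions, and prove a lower bound of $H_k/H_l$ (Theorem 4). The upper bound is at most $\log_{l+1}k+5$, so it improves on [9] for all $k$ and $l$.

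| Shortlist of size $l$ | Choice of victim | Optimal ratio |
|---|---|---|
| LRU | deterministic, no predictions | $k$ [11] |
| LRU | randomized, no predictions | $k/l+H_l-1$ |
| LRU, or the best deterministic filter | perfect predictions | $\lceil k/l\rceil$ |
| the best randomized filter | perfect predictions | between $H_k/H_l$ and $H_k/H_l+4$ |

## 2 Preliminaries

The cache holds $k$ unit-size items. Fix $1\le l\le k$ and put $m=k-l$. Let $H_n=\sum_{i=1}^n1/i$, with $H_0=0$. All algorithms start from the same full cache, whose items count as requested in a fixed order at times at most $0$. On a miss, an algorithm pays one, evicts one item and loads the requested item.

An algorithm is *$c$-competitive* if $\mathbb E[\mathrm{ALG}]\le c\cdot\mathrm{OPT}+b$ on every input, where $b$ does not depend on the input. Inputs are fixed independently of the algorithm's random choices. *Consistency* and *robustness* are the competitive ratios under perfect and arbitrary predictions, respectively.

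One item is *later* than another if its next request comes later. Ties among items that are never requested again are broken by a fixed order. We use two classical facts.

- Belady's rule, which evicts the latest cached item, minimizes the number of misses under any tie-breaking [10]. It is therefore optimal on every prefix of the input.
- LRU misses at most $k$ times as often as an optimal algorithm with the same initial cache [11].

**Filters.** A *filter of size $l$* is an online rule that, on each miss, nominates a nonempty set of at most $l$ cached items. It then receives a predicted next-request time for each nominee, and the nominee predicted to be latest is evicted. A filter may remember everything it has seen, but it receives no other predictions. We write $\mathrm{HF}_l$ for the filter that nominates the $l$ least recently used cached items.

An algorithm is *$l$-restricted* if it always evicts one of the $l$ least recently used cached items, whatever information it uses. Let $\mathrm{OPT}_l$ be the cost of the best offline $l$-restricted algorithm.

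## 3 The LRU filter under perfect predictions

**The head and the tail.** The *head* $T$ consists of the $m+1$ most recently requested distinct items, and $T_t$ denotes the head after request $t$. A request to an item $x\notin T$ is *deep*. It brings $x$ into the head and pushes out the least recent item of the head, which we always call $y$. The head depends only on the input.

**Lemma 1.** *An $l$-restricted algorithm always caches the head and $l-1$ other items, called its tail. On a miss, the items it may evict are exactly $y$ and the tail items.*

*Proof.* The head is cached initially. If it is cached before a miss, the $m$ most recent cached items are $T\setminus\{y\}$. These are exactly the items that may not be evicted. So the new head $(T\setminus\{y\})\cup\{x\}$ is cached. A hit also leaves the new head cached. ∎

The next lemma is the standard lazy simulation, adapted to the restriction.

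**Lemma 2.** *Let $C_0,C_1,\dots$ be sets of $k$ items, where $C_0$ is the initial cache and $T_t\subseteq C_t$. An $l$-restricted algorithm that is shown $C_t$ at time $t$ can serve the input with at most $\sum_t|C_t\setminus C_{t-1}|$ misses.*

*Proof.* On a miss at time $t$, evict a cached item outside $C_t$. One exists because $C_t$ contains the requested item. It lies outside $T_t$, so Lemma 1 allows the eviction. The number of uncached items of the current set starts at zero. It rises by at most $|C_t\setminus C_{t-1}|$ when the set changes, and it falls by one on each miss. ∎

**Theorem 1.** *With perfect predictions, $\mathrm{HF}_l$ has cost $\mathrm{OPT}_l$ on every prefix of the input. Moreover, $\mathrm{LRU}\le l\cdot\mathrm{OPT}_l$ on every input.*

*Proof.* We show that $l$-restricted caching is ordinary caching with cache size $l$, after renaming. Give each item outside the head a distinct name, and keep one extra *spare* name. On a deep request to $x$, append the name of $x$ to a sequence $\sigma'$. Then give the spare name to $y$, and make the former name of $x$ the spare.

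Associate with an $l$-restricted algorithm a *small cache*, consisting of the spare name and the names of its tail items. A deep request hits exactly when its name is in the small cache, and in that case the small cache does not change. On a miss, once $y$ is named, the $l$ evictable items carry exactly the $l$ names in the small cache. The victim's name is then replaced by the requested name. This gives a cost-preserving bijection between $l$-restricted schedules and ordinary schedules for $\sigma'$ with cache size $l$.

An item keeps its name until its next request, so the bijection preserves the order of next requests. Items leave the head in recency order, and each takes the most recently requested name. So recency order is preserved too, if the initial spare counts as most recent. Thus $\mathrm{HF}_l$ with perfect predictions becomes Belady's rule on $\sigma'$, and LRU becomes LRU on $\sigma'$. Both claims follow from the classical facts for cache size $l$. ∎

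**Theorem 2.** *With perfect predictions, $\mathrm{HF}_l\le\lceil k/l\rceil\cdot\mathrm{OPT}$ on every input. No deterministic filter of size $l$ has consistency below $\lceil k/l\rceil$.*

*Proof.* **Upper bound.** By Theorem 1 it suffices to bound $\mathrm{OPT}_l$. The case $m=0$ is trivial, so assume $m\ge1$. Let $O_t$ be Belady's cache after request $t$, and let $D_t=T_t\setminus O_t$.

A *stay* of an item is a maximal interval of times $t$ at which it belongs to $D_t$. Each stay begins with an eviction by Belady, so there are at most $\mathrm{OPT}$ stays. During a stay the item is not requested. Its recency rank lies between $2$ and $m+1$ and rises with every deep request. Hence a stay contains at most $m-1$ deep requests after its first time step.

We assign to each $p\in D_t$ a distinct *substitute* in $O_t\setminus T_t$. It keeps this substitute until its stay ends or the substitute leaves $O_t\setminus T_t$. Since $|O_t\setminus T_t|=l-1+|D_t|$, at least $l$ unassigned items are available whenever $p$ needs a substitute. Choose one that is not requested in the next $l-1$ deep requests.

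Let $C_t$ be $O_t\cup T_t$ without the substitutes. It has $k$ items and contains $T_t$. An item enters $C_t$ only if

1. Belady loads it,
2. it was the substitute of a stay that has just ended, or
3. it is requested while serving as the substitute of a continuing stay.

An event of the third kind is a deep request, and it comes at least $l$ deep requests after the substitute was chosen. So it occurs at most $\lfloor(m-1)/l\rfloor$ times per stay. Lemma 2 gives
$$\mathrm{OPT}_l\le\Big(2+\Big\lfloor\frac{m-1}{l}\Big\rfloor\Big)\mathrm{OPT}=\Big\lceil\frac kl\Big\rceil\mathrm{OPT}.$$

**Lower bound.** Use $k+1$ items and start by requesting the uncached one. After each miss, request the nominees once each. The order is chosen at the time of nomination, and the predictions report it truthfully. The last nominee is evicted, so its request is the next miss.

Let $q=\lceil k/l\rceil$. Divide the input into rounds, each starting with a miss and containing $q$ misses. Up to and including its $q$-th miss, a round has at most $1+(q-1)l\le k$ requests. At that miss, if some nominee has not been requested in the round, put it last. Its request then opens the next round. Otherwise, the rest of the round requests no new item.

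In both cases the round omits one of the $k+1$ items. By evicting that item, an offline algorithm misses at most once per round, while the filter misses $q$ times. ∎

In particular, protecting even one item ($l=k-1$) raises the consistency from $1$ to $2$.

## 4 The TailPartition algorithm

We now remove the predictor. Put
$$\rho=\frac ml+H_l=\frac kl+H_l-1.$$

**Design of TailPartition.** We build on Partition, the $H_k$-competitive algorithm of McGeoch and Sleator [13]. A *token* represents an eviction by the offline optimum whose victim is not yet known. The token has a *range* of possible victims, and keeps one random item of that range, its *hole*, out of the cache.

The restriction creates a difficulty: the true victim may remain in the head, where we cannot evict it, for $m$ deep requests. During this period we add every item leaving the head to the token's range. The token keeps at least $l$ choices and costs at most $1/l$ per deep request. Afterwards its range only shrinks, which gives the harmonic term. To bound the space, we stop creating tokens when there are many. This is a form of *forgiveness* [14, 15, 16].

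**Algorithm description.** The algorithm keeps a set $W$ of items outside the head, and tokens numbered $1,\dots,d$ in order of creation. Token $j$ has a range $E_j\subseteq W$, a hole $z_j\in E_j$ and a timer $\tau_j$. It is *young* if $\tau_j>0$ and *old* otherwise. Let $a$ be the number of young tokens, and put
$$n_j=|E_j|-j+1.$$
The cache is $(T\cup W)\setminus\{z_1,\dots,z_d\}$. Initially $d=0$ and $W$ is the tail. A request inside the head only updates the LRU list.

```
Algorithm 1: TailPartition, on a deep request to x that pushes y out of the head
 1  if x ∈ W or d + a ≥ 2l:                                  (replace step)
 2      w ← x if x ∈ W, otherwise the least recently used item of E_1
 3      u ← w
 4      for each old token j, in increasing order:
 5          if z_j = u: redraw z_j uniformly from E_j \ {w, z_1, …, z_{j−1}}; u ← z_j
 6      delete w from W and from every range
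 7  else:                                                    (create step)
 8      draw u uniformly from W ∪ {y}, excluding the holes of old tokens
 9  add y to W and to the range of every young token
10  if a young token has hole u, change that hole to y
11  decrease the timer of every young token by one
12  in a create step, append a token with range W, hole u and timer m
13  if some old token has n_j = 1, take the largest such j:
        delete the items of E_j from W and from all ranges; delete tokens 1, …, j
```

**Lemma 3.** *TailPartition is $l$-restricted, and the following hold between requests.*

1. *$|W|=l-1+d$ and $E_1\subseteq\dots\subseteq E_d$. The young tokens come last and have range $W$.*
2. *Old tokens have $2\le n_j<2l$, young tokens have $l\le n_j<2l$, and $d\le2l$.*
3. *The state other than the holes is determined by the input. The holes are uniform among all choices of distinct $z_j\in E_j$.*

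*Proof.* We use induction on the requests. Lines 1–12 clearly preserve (1), and no update of $W$, the ranges or the timers depends on the holes.

A replace step lowers $n_j$ by one for each old token with $w\in E_j$, and leaves every other $n_j$ unchanged. A create step raises $n_j$ by one for each young token, and the new token has $n_j=l$. Before a create step we have $2a\le d+a<2l$. So the raised values are at most $l+a<2l$, and afterwards $d\le 2l$.

Since the ranges are nested, uniformity in (3) means that each $z_j$, given the earlier holes, is uniform on the set $U_j=E_j\setminus\{z_1,\dots,z_{j-1}\}$ of size $n_j$. Primes below denote new values.

*Replace step.* When the loop reaches token $j$, it has maintained
$$\{w,z'_1,\dots,z'_{j-1}\}=\{z_1,\dots,z_{j-1},u\},$$
where both sides have $j$ elements. We therefore need $z'_j$ to be uniform on $U_j\setminus\{u\}$. Given the earlier old and new holes, $z_j$ is uniform on $U_j$. Line 5 keeps it unless it equals $u$, and in that case redraws it from $U_j\setminus\{u\}$, which is nonempty because $n_j\ge2$. This gives the required distribution.

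After the loop, the set available to the young tokens loses $u$ and gains $y$. Line 10 applies the corresponding bijection, so their holes remain uniform.

*Create step.* Condition on the old holes, and let $Y$ be the rest of $W$. Lines 10 and 12 turn a choice of $a$ distinct holes in $Y$, together with $u\in Y\cup\{y\}$, into a choice of $a+1$ distinct holes in $Y\cup\{y\}$. This map is a bijection: its inverse reads $u$ from the last token and replaces $y$ by $u$ among the others. So uniformity is preserved.

*Line 13.* If $n_j=1$, then $E_j=\{z_1,\dots,z_j\}$. Deleting these items and tokens preserves the cache, the remaining values $n_i$, and properties (1) and (3). It also restores (2).

*Changes to the cache.* If $x$ is cached, then $w=x$ is not a hole and the cache is unchanged. Otherwise $x$ is loaded and exactly one item is evicted. That item is the final value of $u$ if this was a tail item, and is $y$ otherwise. Lemma 1 allows both. ∎

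**Lemma 4.** *There are at most $\mathrm{OPT}$ create steps.*

*Proof.* Let $G_0=T\cup W$, so that $|G_0|=k+d$. For a token $j$, let $G_j$ consist of $W\setminus E_j$ and the head items requested at or after its creation. An old token has seen $m$ further deep requests, so every head item has been requested at or after its creation. Hence $G_j=G_0\setminus E_j$ for old tokens.

On a request to $x$, each existing $G_j$ gains at most the item $x$ before Line 13. Indeed, $y$ joins the range of each young token, and it already belongs to $G_0$ and to $G_j$ for each old token.

Let $O$ be Belady's cache, and define
$$\Psi=\max_{0\le j\le d}\big(|G_j\setminus O|-(d-j)\big).$$
Initially $\Psi=0$, and the term $j=0$ shows that $\Psi\ge0$ always. Let Belady serve each request first. A miss by Belady raises $\Psi$ by at most one, and afterwards $x\in O$. So neither a request inside the head nor a replace step raises $\Psi$ further.

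Before a create step we have $x\in O\setminus G_0$. Thus $|G_0\setminus O|\ge d+1$ and $\Psi\ge1$. The step increases $d$, so every existing term falls by at least one. The new token has $G_j=\{x\}$ and contributes the term $0$. Hence $\Psi$ falls by at least one.

Line 13 turns the former $G_j$ into the new $G_0$ and preserves the terms of the surviving tokens. It only removes terms from the maximum. Summing all changes of $\Psi$ proves the lemma. ∎

**Theorem 3.** *TailPartition has expected cost at most $\rho\cdot\mathrm{OPT}$ on every input. No randomized online $l$-restricted algorithm has a competitive ratio below $\rho$.*

*Proof.* **Upper bound.** Use the nonnegative potential
$$\Phi=\sum_{j=1}^d\Big(H_{n_j}-1+\frac{\tau_j}{l}\Big).$$
It starts at zero, and Line 13 does not increase it. Consider Lines 1–12 on a deep request.

- *Replace step with $x\in W$.* By Lemma 3, the miss probability is at most $\sum_{j:x\in E_j}1/n_j$. Each old token in this sum loses potential $1/n_j$, and each young token loses $1/l\ge1/n_j$. The decrease pays for the expected cost.
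- *Replace step with $x\notin W$.* The cost is one, and $w$ lies in every range. The potential falls by at least $\frac{d-a}{2l}+\frac al=\frac{d+a}{2l}\ge1$.
- *Create step.* The cost is one. Old tokens are unchanged, and the potential of a young token changes by $\frac1{n_j+1}-\frac1l<0$. The new token adds $H_l-1+m/l$. The cost plus the change in potential is at most $\rho$.

Lemma 4 completes the bound.

**Lower bound.** Use $k+1$ items, and draw each request uniformly from the $l$ items outside the head. By Lemma 1, an online $l$-restricted algorithm misses with conditional probability $1/l$ on each request.

Divide the input greedily into phases of $k$ distinct items. The optimum misses at most once per phase. The first $m+1$ requests of a phase are distinct. From then on, the items not yet requested in the phase all lie outside the head. There are initially $l$ of them, and while $i$ remain, a request hits one with probability $i/l$. The request to the last one opens the next phase. So the expected length of a phase is $(m+1)+lH_l-1=l\rho$.

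Stop at the first request of phase $N+1$. By Wald's identity the expected online cost is at least $N\rho$, while $\mathrm{OPT}\le N+1$. Let $N\to\infty$. ∎

**Time and space.** By Lemma 3, $d\le2l$ and $|W|<3l$. Storing for each item of $W$ the first range that contains it takes $O(l)$ words. Lines 4–5 can sweep the nested ranges once while maintaining an array of available items. With unit-cost random draws, a deep request takes $O(l)$ time and any other request takes $O(1)$.

A standard switch attains the optimal consistency and the optimal robustness together.

**Corollary 1.** *There is an $l$-restricted algorithm with cost exactly $\mathrm{OPT}_l\le\lceil k/l\rceil\,\mathrm{OPT}$ under perfect predictions, and expected cost at most $\rho\,\mathrm{OPT}+l$ under arbitrary predictions.*

*Proof.* Run $\mathrm{HF}_l$ while simulating TailPartition. Once $\mathrm{HF}_l$ has missed more often than the simulation, follow the simulation permanently using Lemma 2. Under perfect predictions this never happens, by Theorem 1. At a switch the miss counts differ by one, and the two caches share the head, so they differ in at most $l-1$ items. The total cost is therefore at most that of the simulation plus $l$. ∎

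## 5 The PoolSample filter

The adversary of Theorem 2 needs to know the nominees. We now let the filter choose them at random. Predictions are perfect throughout this section.

**Progress from one sample.** Order $n$ items from latest (position $1$) to earliest. Suppose that we sample $j$ of them and evict the latest, which has position $I$. When that item returns, only $I-1$ of the $n$ items remain unrequested. On the harmonic scale, the expected progress does not depend on $n$.

**Lemma 5.** *For $0\le j\le n$,*
$$\sum_{i=1}^n\frac1i\left(1-\frac{\binom{n-i}{j}}{\binom nj}\right)=H_j.$$
*Hence, if $j\ge1$ and $I$ is the minimum of a uniform $j$-subset of $\{1,\dots,n\}$, then $\mathbb E[H_n-H_{I-1}]=H_j$.*

*Proof.* The sum is zero for $j=0$. Passing from $j-1$ to $j$ increases it by
$$\sum_{i=1}^n\frac1i\cdot\frac{\binom{n-i}{j-1}}{\binom n{j-1}}\cdot\frac{i}{n-j+1}=\frac{\binom nj}{(n-j+1)\binom n{j-1}}=\frac1j.$$
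For the second claim, the expression in parentheses equals $\Pr[I\le i]$. ∎

**Design of PoolSample.** Lemma 5 suggests that about $H_k/H_l$ samples exhaust a pool of $k$ items. Im et al. [9] run such chains of samples inside marking phases, and lose a factor of two because there can be twice as many chains as optimal misses. We open exactly one pool per optimal miss. To make these pools suffice, a pool may sample again before its victim returns, provided that Belady is known to have discarded that victim.

**Algorithm description.** Let $O_t$ be Belady's cache after request $t$. Since Belady is optimal on every prefix, the first $t$ requests determine whether it misses at time $t$. In Line 6 below, a pool is *waiting* if its most recent victim belongs to $K$ and has not been requested since its eviction. The current request counts as a request.

```
Algorithm 2: PoolSample, on a request to x at time t
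 1  if Belady misses at time t, open a pool containing all our cached items
 2  delete x from every pool
 3  if x is not cached:
 4      s ← max{0, last request time of our least recently used cached item}
 5      K ← O_s ∪ {items requested in (s, t]}
 6      Q ← the oldest pool opened in (s, t] that is not waiting
 7      nominate a uniform subset of Q of size min{l, |Q|}
 8      record the evicted nominee as the victim of Q; delete it from every pool
```

**Lemma 6.** *On every miss, the filter can compute $O_s$, and the pool $Q$ exists and is nonempty.*

*Proof.* To replay Belady's eviction at a time $r\le s$, we need the next request after time $r$ of each item in $O_{r-1}$. If that request has occurred, we know its time. Otherwise the item was last requested before time $s$, so it is no longer in our cache. We have evicted it since that request, and we learned its next-request time on doing so. Thus $O_s$ is computable.

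Let $B$ be the number of pools opened in $(s,t]$. Each of them contains our least recently used cached item, so none is empty. Every item of $K\setminus O_s$ causes a miss by Belady in $(s,t]$, which gives $|K|\le k+B$.

The set $K$ contains $x$ and our $k$ cached items. If all $B$ pools were waiting, it would also contain their most recent victims. These are uncached and differ from $x$. They are distinct, because an item cannot be evicted twice without a request in between. Then $|K|\ge k+1+B$, a contradiction. ∎

**Accounting for early samples.** Call an item of a pool opened at time $r$ *stale* for that pool if it is not in $O_r$. Suppose that a pool samples while its last victim is still unrequested. That victim lies outside $K$, and $O_r\subseteq K$, so it is stale. Only evictions of stale items can therefore fail to give the progress of Lemma 5.

These evictions might be precisely the ones that would have given the most progress. The following potential corrects for that bias. Let $c$ be a list of $n$ items ordered from latest to earliest, some of them stale, and let $c_i$ denote its first $i$ items. If $n\ge l$, let $\mu(c)$ be the probability that the latest of $l$ uniformly sampled items is stale. If $n<l$, let $\mu(c)=0$. Define
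$$P(c)=H_n-\frac{\mu(c)}{l}.$$

**Lemma 7.** *(a) Deleting an item from $c$ does not increase $P$, and $0\le P(c)\le H_n$.*

*(b) If $n\ge l$ and $I$ is the position of the latest of $l$ uniformly sampled items, then*
$$\mathbb E\Big[\big(P(c)-P(c_{I-1})\big)\,\mathbf 1\{\text{position }I\text{ is not stale}\}\Big]\ge H_l\,\big(1-3\mu(c)\big).$$

The proof is a calculation, given in Appendix A.

**Theorem 4.** *With perfect predictions, PoolSample has expected cost at most $(H_k/H_l+4)\,\mathrm{OPT}$ on every input. No randomized filter of size $l$ has consistency below $H_k/H_l$.*

*Proof.* We prove the upper bound here and the lower bound in Appendix B.

If a pool's last victim $z$ is not stale and is still unrequested, let its *active list* consist of its items that are later than $z$. Otherwise let the active list be the whole pool. By the time $z$ is requested, every item earlier than $z$ has left the pool. So an active list only loses items, and the relative order of its items never changes. By the observation above, the active list of a sampling pool is the whole pool.

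Let $\Phi$ be the sum of $P$ over all active lists. By Lemma 7(a), $\Phi$ is nonnegative and increases only when a pool opens. Its total increase is at most $H_k\,\mathrm{OPT}$.

Call a sample *full* if $|Q|\ge l$ and *short* otherwise. Let $F$ and $S$ count the full and short samples. Let $V_F$ and $V_S$ count those of each kind that evict a stale item. If a full sample evicts the non-stale item at position $I$, the active list changes from $c$ to $c_{I-1}$. Summing Lemma 7(b) over the full samples gives
$$H_l\big(\mathbb E[F]-3\,\mathbb E[V_F]\big)\le H_k\,\mathrm{OPT}.$$

A short sample evicts the latest item of its pool. If that item is not stale, the active list becomes empty and the pool never samples again. Hence $S\le\mathrm{OPT}+V_S$.

Finally, when we evict a stale item, Belady has also evicted it since its last request. We evict an item at most once between requests to it, so distinct stale evictions correspond to distinct evictions by Belady. Thus $V_F+V_S\le\mathrm{OPT}$, and
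$$\mathbb E[F+S]\le\Big(\frac{H_k}{H_l}+1\Big)\mathrm{OPT}+3\,\mathbb E[V_F+V_S]\le\Big(\frac{H_k}{H_l}+4\Big)\mathrm{OPT}.\qquad∎$$

## 6 Related Work

Our bounds connect three classical results. Theorem 2 interpolates between the ratio $k$ of LRU [11] and the optimality of Belady's rule [10]. Theorem 3 interpolates between the ratio of LRU and the optimal randomized ratio $H_k$ [12, 13], and its lower bound adapts the usual coupon-collector argument.

The nested ranges and random holes of TailPartition come from Partition [13]. Lemma 4 is in the spirit of the work-function description of Koutsoupias and Papadimitriou [17]. Forgiveness was developed in [14, 15] and applied to Partition in [16]. The new ingredient is the young stage of a token, which makes the costs $m/l$ and $H_l$ add rather than multiply.

Eviction chains are due to Lykouris and Vassilvitskii [5], and sampling along them to Im et al. [9]. Appendix B uses essentially the input distribution of [9]. Their lower bound is less sharp than ours but also covers algorithms that spread their queries unevenly over the misses. They also prove robustness and error-dependent bounds, which we do not claim for PoolSample. Sadek and Eliáš [18] obtain $1$-consistency with few predictions, but each of their predictions concerns the whole cache rather than a shortlist.

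## 7 Conclusion

With perfect predictions, the price of a shortlist is essentially the quotient of the classical competitive ratios for cache sizes $k$ and $l$. It is $\lceil k/l\rceil$ for deterministic filters and $H_k/H_l+O(1)$ for randomized ones. Behind the LRU filter, random choices recover the worst-case benefit of a perfect predictor up to an additive $H_l-1$. A learned cache with a small shortlist must therefore randomize the shortlist itself to obtain a ratio sublinear in $k$.

These are worst-case statements, and we have not evaluated the algorithms on traces. It remains open to close the additive gap of $4$ in Theorem 4, and to attain its upper bound with a robust filter that uses $O(k)$ space.

## Appendix A: Proof of Lemma 7

**(a)** Let $c'$ be $c$ with one item deleted. If $n>l$, a sample from $c$ contains that item with probability $l/n$, and is otherwise a uniform sample from $c'$. Hence $\mu(c)\le\mu(c')+l/n$. This inequality is trivial for $n\le l$. In both cases,
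$$P(c')=H_n-\frac1n-\frac{\mu(c')}l\le P(c).$$
The empty list has potential zero, so $P(c)\ge0$. The bound $P(c)\le H_n$ is immediate.

**(b)** Define $\pi_i(p)=\binom{i-p}{l-1}/\binom il$ for $i\ge l$ and $1\le p\le i$, and $\pi_i(p)=0$ otherwise. Then $\Pr[I=p]=\pi_n(p)$, which is non-increasing in $p$, and $\mu(c_i)=\sum_{p\text{ stale}}\pi_i(p)$. Write $\mu=\mu(c)$. By Lemma 5,
$$\mathbb E\big[P(c)-P(c_{I-1})\big]=H_l-\frac\mu l+\frac1l\sum_{p\text{ stale}}\ \sum_{i=p}^n\pi_n(i+1)\,\pi_i(p).$$
The outcomes in which $I$ is stale contribute at most $\mu/l+\sum_{p\text{ stale}}\pi_n(p)(H_n-H_{p-1})$ to this expectation.

Positions with $\pi_n(p)=0$ contribute nothing to either sum, so we omit them. For the remaining stale $p$ and for $p\le i\le n$, put
$$\alpha_{p,i}=\frac{\pi_n(i+1)}{\pi_n(p)},\qquad\beta_{p,i}=\frac il\,\pi_i(p).$$
Both lie in $[0,1]$. Subtracting the stale outcomes shows that the expectation in the lemma is at least
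$$H_l-\frac{2\mu}l-\sum_{p\text{ stale}}\pi_n(p)\sum_{i=p}^n\frac{1-\alpha_{p,i}\beta_{p,i}}i.\tag{1}$$
We bound the inner sum using $1-\alpha\beta\le(1-\alpha)+(1-\beta)$.

For $i<n$, we have $\alpha_{p,i}\ge\pi_n(i+1)/\pi_n(1)=\binom{n-1-i}{l-1}/\binom{n-1}{l-1}$. Lemma 5 with parameters $n-1$ and $l-1$ gives
$$\sum_{i=p}^n\frac{1-\alpha_{p,i}}i\le H_{l-1}+\frac1n\le H_l.$$

For $i\ge lp$, consider a uniform $l$-subset of $\{1,\dots,i\}$ conditioned to contain $p$. Then $\beta_{p,i}$ is the probability that it contains nothing smaller than $p$. So $\beta_{p,i}=1$ if $l=1$ or $p=1$. Otherwise a union bound gives $1-\beta_{p,i}\le(l-1)(p-1)/(i-1)$, and
$$\sum_{i\ge lp}\frac{(l-1)(p-1)}{i(i-1)}=\frac{(l-1)(p-1)}{lp-1}\le\frac{l-1}l.$$
Grouping terms into blocks of length $p$ shows that $\sum_{i=p}^{lp-1}1/i\le H_{l-1}$. Therefore
$$\sum_{i=p}^n\frac{1-\beta_{p,i}}i\le H_{l-1}+\frac{l-1}l=H_l+1-\frac2l.$$

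Substituting both bounds shows that (1) is at least $H_l-\mu(2H_l+1)\ge H_l(1-3\mu)$. ∎

## Appendix B: Proof of the lower bound in Theorem 4

**The input.** Use $k+1$ items and $N$ phases. In the first phase, let $p_0$ be the uncached item. In each later phase, let $p_0$ be the item omitted from the preceding phase. Let $p_1,\dots,p_k$ be a fresh uniform ordering of the other items.

The phase consists of blocks $b=0,\dots,k-1$. Block $b$ requests $p_b$ and then makes $2k$ passes over $p_0,\dots,p_b$. The phase omits $p_k$, so $\mathrm{OPT}\le N$. By averaging over the filter's random choices, it suffices to show that every deterministic filter has expected cost at least $NH_k/H_l$.

**Regular phases.** An item is *unmarked* if it has not yet been requested in the current phase. Call phase $h$ *irregular*, and set $J_h=1$, if a miss occurs in the last pass of one of its blocks. Otherwise it is *regular* and $J_h=0$. Set $J_0=0$.

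Suppose that $J_{h-1}=0$. Then phase $h$ starts with a miss on $p_0$, and no earlier prediction refers to a request after that one. So the new ordering is independent of everything the filter has seen.

In such a phase, call a miss *useful* if it nominates an unmarked item and precedes every last-pass miss of the phase. Let $U_h$ count the useful misses, and set $U_h=0$ if $J_{h-1}=1$.

At a useful miss, every marked item will be requested again within the block. So the victim is the latest unmarked nominee. There is no further miss until the victim is requested, and by then all nominees have been requested. At the other misses that precede every last-pass miss, the predictions are determined by the past. It follows that, just before each useful miss, the order of the unmarked items is uniform given the filter's history.

Suppose that $n$ items are unmarked at a useful miss and $j\le l$ of them are nominated. Let $I$ be the victim's position among the unmarked items, counted from the latest. By Lemma 5, the *progress* $H_n-H_{I-1}$ has conditional expectation $H_j\le H_l$.

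If the phase is regular, every block that starts with a miss contains a useful miss. Otherwise a marked item would always be uncached, and the last pass would contain a miss. If $I>1$, the victim's own block starts with a miss and has $I-1$ unmarked items. The progress in a regular phase therefore telescopes to $H_k$. Since progress is nonnegative,
$$H_l\,\mathbb E[U_h]\ge H_k\Pr[J_{h-1}=J_h=0]\ge H_k\big(1-\mathbb E[J_{h-1}]-\mathbb E[J_h]\big).$$

**Irregular phases.** Within a block, no miss follows a useful miss or a pass without misses. A block with a miss in its last pass therefore has a miss in each of its $2k$ passes, and none of them is useful. So phase $h$ costs at least $U_h+2kJ_h$. The expected total cost is at least
$$N\,\frac{H_k}{H_l}+\Big(2k-2\,\frac{H_k}{H_l}\Big)\sum_{h=1}^N\mathbb E[J_h]\ \ge\ N\,\frac{H_k}{H_l}.\qquad∎$$
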